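# Learning Random Hypergraphs with Hyperedges of Several Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an Erdős–Rényi hypergraph on $n$ vertices from hyperedge-detecting queries when hyperedges of several sizes are present. For a single size, $O(m\log n)$ non-adaptive tests suffice, where $m$ is the expected number of hyperedges. We show that this can fail by a polynomial factor once pairs and triples are mixed.

Suppose there are $m_2$ pairs and $m_3\le m_2$ triples in expectation, both growing polynomially in $n$. Then non-adaptive recovery has a sharp threshold at $T=C\,m_2^{3/2}\ln m_3$ tests, with $C\approx2.12$. A splitting decoder attains the threshold in time $T^{1+\varepsilon}$. Two stages reduce the cost to $\Theta\big(m_2\log n+(m_2/n)^3/\log^2n\big)$, and further adaptivity gains at most a constant factor.

For every fixed set of sizes, we determine the non-adaptive and adaptive complexities up to constant factors. For each intermediate number of stages, we determine the complexity up to logarithmic factors.

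## 1 Introduction

A hyperedge-detecting query, or *test*, selects a set of vertices and reports whether it contains a hyperedge of an unknown hypergraph. A standard motivation is chemical screening, where vertices are compounds and hyperedges are the combinations that react. For uniform Erdős–Rényi (ER) hypergraphs, one batch of $O(m\log n)$ tests suffices. This matches the counting bound, so adaptivity can save only a constant factor. Pham and Ta [PT26] reach this number of tests for 3-uniform hypergraphs with a hierarchical splitting decoder.

In the motivating example of [PT26], both pairs and larger mixtures may react, but the model contains only triples. We ask: *how many tests are needed to learn the higher-order interactions of a random hypergraph when lower-order ones are also present?*

Three effects appear that have no counterpart in the uniform model.

- **Unknown small hyperedges mask large ones.** A test containing a reacting pair says nothing about its triples. Informative tests must be small, so many are needed to cover the triples.
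- **Known small hyperedges still restrict the tests.** Once the pairs are known, an informative test must be an independent set of their graph. Even adaptive schemes can therefore miss the counting bound.
- **Masking propagates.** Pairs mask triples, which mask quadruples, and so on. This produces a hierarchy in the number of stages.

### 1.1 Related Work

Non-adaptive learning of ER graphs was introduced by Li, Fresacher and Scarlett [LFS19] and extended to uniform hypergraphs by Austhof, Reyzin and Tani [ART25]. Faster decoders, based on binary splitting [PS20, CN20], were given for graphs in [TS25, Ta26] and for 3-uniform hypergraphs in [PT26]. All of these results assume a single hyperedge size.

The closest earlier work concerns non-uniform hypergraphs in the worst case. Angluin and Chen [AC06] show that the adaptive complexity grows like $m^{1+\Delta/2}$ when sizes differ by at most $\Delta$. Balkanski, Hanguir and Wang [BHW22] show that non-uniform hypermatchings of unbounded rank cannot be learned with polynomially many non-adaptive queries, and they also prove lower bounds on the number of rounds. Both papers use small hyperedges to hide large ones. Cover-free families give deterministic non-adaptive schemes with $O(m^{k+1}\log n)$ tests for fixed rank $k$; see [ABM18]. To our knowledge, the complexity of the non-uniform ER model has not been determined for any number of stages.

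Our proofs adapt several known ideas. The non-adaptive converse builds on the disguised-item method of group testing [Ald19, CGHL21, BPS22]. The polynomial tests are related to [KS64, Ta26], and the bit tests follow [LCPR19]. Assembling an item from whichever rounds succeed is reminiscent of [GW23]. The adaptive bounds are related to clique coverings of graphs [Alo86, ER96, GPW23], where similar counting arguments appear.

### 1.2 Technical overview and contributions

- **Non-adaptive schemes (Theorems 1 and 2).** Our design covers almost every set of the largest size exactly once per round. A constant number of unmasked rounds then identifies a hyperedge. The converse applies to arbitrary designs. It uses the Kruskal–Katona theorem to show that a test covering many large sets is likely to be masked.
- **Adaptive schemes (Theorem 3).** We test random greedy independent sets of the part already learned. A symmetry argument shows that these cover every small independent set often enough. A counting argument shows that the resulting logarithmic factors are necessary.
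- **Any number of stages (Theorem 4).** The optimal exponent is determined by chains of sizes in which each size masks the next.

Table 1 specializes the results to pairs and triples.

| Setting | Reference | Number of tests |
|---|---|---|
| Worst case, deterministic, non-adaptive | [ABM18] | $O(m^4\log n)$ |
| Worst case, adaptive | [AC06] | $m^{3/2}\,\mathrm{polylog}\,n$ |
| ER, non-adaptive | **Theorems 1, 2** | $(C+o(1))\,m_2^{3/2}\ln m_3$, $C\approx2.12$ |
| ER, two or more stages | **Theorem 3** | $\Theta\big(m_2\log n+(m_2/n)^3/\log^2n\big)$ |

*Table 1. Learning $m_2$ pairs and $m_3\le m_2$ triples, with $m=m_2+m_3$.*

## 2 Problem Setup

Fix a finite set $\mathcal R\subset\{2,3,\dots\}$ of *ranks*, and let $k=\max\mathcal R$. For each $r\in\mathcal R$, every $r$-subset of $V=[n]$ is a hyperedge of $H$ independently with probability $q_r$. The hyperedges of rank $r$ form the *layer* $E_r$. A hyperedge or layer is *lower* if its rank is below $k$.

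A set is *independent* if it contains no hyperedge. A test $X\subseteq V$ is negative if $X$ is independent, and positive otherwise. A hyperedge containing another one affects no outcome, so the goal is to recover the set $E^\circ$ of inclusion-minimal hyperedges.

An *$\ell$-stage scheme* performs $\ell$ batches of tests, each chosen using the earlier outcomes. One-stage schemes are *non-adaptive*, and *adaptive* schemes have no limit on the number of stages.

We say that $T$ tests *suffice* if some scheme with at most $T$ tests outputs $E^\circ$ with probability $1-o(1)$, abbreviated "w.h.p." They *fail* if every such scheme succeeds with probability $o(1)$. The complexity is $\Theta(f)$ if $Cf$ tests suffice and $cf$ tests fail, for some constants $c,C>0$.

### 2.1 Mathematical and Computational Assumptions

The probabilities $q_r$ are known. For constants $\theta_r\in(0,1)$, we assume
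$$m_r:=q_r\binom nr=\Theta(n^{r\theta_r}),$$
and we set $m=\sum_r m_r$. Logarithms are natural. Implicit constants may depend on the model parameters.

Decoding time is measured in the word-RAM model. The decoder can access the stored design, including tables computed from the design alone. In lower bounds we assume the scheme is deterministic, which loses nothing by averaging.

The expected fraction of $r$-sets containing a smaller hyperedge is $O(\max_tq_t)$. By Markov's inequality, there is a constant $\eta_0>0$ such that, w.h.p., for each $r\in\mathcal R$,
$$\text{at most }n^{-\eta_0}\tbinom nr\text{ of the $r$-sets contain a smaller hyperedge.}\tag{1}$$

### 2.2 Two Basic Lemmas

The first lemma turns an average over $H$ into a guarantee for typical $H$. It is a form of the tail bound of [GLSS15], and is proved in Appendix A.

**Lemma 1.** *Fix $A\subseteq V$ and condition on the hyperedges inside $A$. Let $\omega$ be a finite random object independent of $H$. Suppose it determines a set $W\subseteq V$ with $\mathbb P(v\in W)\le\kappa$ for all $v\notin A$. Let $\varphi(\omega,H)\in[0,1]$ depend on $H$ only through the hyperedges inside $W$. Put $Z=\mathbb E_\omega\varphi$ and $\mu=\mathbb EZ$. Then, for $0<\xi<1$ and $\mu'\ge\mu$,*
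$$\mathbb P\big(Z\le(1-\xi)\mu\big)\le e^{-\xi^2\mu/(2\kappa)},\qquad \mathbb P(Z\ge2\mu')\le e^{-\mu'/(3\kappa)}.$$

To *expose* a set is to reveal whether it is a hyperedge.

**Lemma 2.** *Suppose sets are exposed sequentially, each choice depending only on earlier exposures, and all lower layers are eventually exposed. Let $U$ be the number of unexposed $k$-sets that contain no lower hyperedge. For large $n$, any estimate determined by the exposures equals $E^\circ$ with probability at most $\mathbb E(1-q_k)^U$.*

*Proof.* Given the exposures, these $U$ sets belong to $E^\circ$ independently, each with probability $q_k\le1/2$. The most likely pattern has probability $(1-q_k)^U$. ∎

## 3 Non-Adaptive Learning

For a rank $s<k$, define
$$h(x)=-\log(1-e^{-x}),\qquad c_{s,k}=\max_{x>0}\,x^{k/s}h(x).$$
Numerically, $c_{2,3}\approx0.4718$, attained at $x\approx1.27$.

In Sections 3.1–3.3 we assume that some rank $s<k$ is *dominant*, meaning that $\theta_s>\theta_r$ for all $r\ne s$. Let $x$ attain $c_{s,k}$, and choose a prime $Q=(1+o(1))(m_s/x)^{1/s}$. Then
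$$m_s/Q^s\to x,\qquad m_r/Q^r=n^{-\Omega(1)}\quad(r\ne s).\tag{2}$$

Fix $\varepsilon>0$. Let $D=\lceil n^\delta\rceil$, where the constant $\delta>0$ is small enough that
$$D\le Q,\qquad QD=o(n),\qquad D^km_k\le Q^k.\tag{3}$$
Fix an integer $K>2k/\delta$, and set $L=\lceil(1+\varepsilon/2)\log m_k/h(x)\rceil$.

### 3.1 Testing Procedure

Partition $V$ into $Q$ fixed blocks of nearly equal size. A *round of order $r$* consists of $Q^r$ tests, built as follows.

1. Split each block uniformly at random into $D$ numbered *cells* of nearly equal size.
2. Give each cell an independent uniform point of $\mathbb F_Q^2$.
3. For each polynomial over $\mathbb F_Q$ of degree less than $r$, test the union of the cells whose points lie on its graph.

Any $r$ cells whose points have distinct first coordinates lie in exactly one test, found by interpolation. Given their points, each other cell joins that test independently with probability $1/Q$.

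If the vertices of an $r$-set $A$ occupy $r$ such cells, we call this test $X_A$. Otherwise $X_A$ is undefined. For $b\in[Q]^k$ and $d\in[D]^k$, we define $X_{b,d}$ in the same way, using cell $d_i$ of block $b_i$ for $i\in[k]$.

**Algorithm 1 (Testing).** All rounds are independent.

1. For each lower rank $r$, perform $\lceil C_1\log n\rceil$ rounds of order $r$, with $C_1$ a large constant.
2. In each of these rounds, color the vertices independently and uniformly with $r$ colors. For every test $X$, color $c$ and bit position $j$, add a *bit test*. It is obtained from $X$ by removing the vertices of color $c$ whose $j$-th binary digit is 1.
3. Perform $L$ rounds of order $k$.

### 3.2 Decoding Procedure

Suppose a test $X$ of order $r<k$ contains exactly one hyperedge, and that this hyperedge has one vertex of each color. Then the bit test $(c,j)$ is negative exactly when the vertex of color $c$ has $j$-th digit 1. The bit tests therefore spell out the hyperedge. The decoder reads a candidate in this way from every test of order $r<k$, discarding readings that are not $r$-subsets of $V$.

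A test of order $k$ is *flagged* if it is positive and contains no lower hyperedge.

**Algorithm 2 (Decoding).**

1. Process the lower ranks in increasing order. Accept a candidate $A$ if it contains no previously accepted set and $X_A$ is negative in no round.
2. For each accepted set, list the tests of order $k$ containing it, by solving a linear system in each round. Flag the positive tests of order $k$ that are never listed.
3. For every choice of $K$ rounds of order $k$, run the following splitting procedure.
   - At level 0, keep every $b\in[Q]^k$.
   - At level $j=1,\dots,K$, extend each survivor $(b;d^1,\dots,d^{j-1})$ by every $d^j\in[D]^k$. Keep the extension if $X_{b,d^j}$ is defined and flagged in the $j$-th chosen round.
   - For each survivor at level $K$ and each $i\in[k]$, look up the vertex in block $b_i$ whose cells in the chosen rounds are $d^1_i,\dots,d^K_i$. If all $k$ vertices exist, accept their set.
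4. Return the accepted sets.

### 3.3 Algorithmic Guarantees

**Theorem 1.** *Suppose that $s<k$ is dominant. For every $\varepsilon>0$ and sufficiently small $\delta$, Algorithms 1 and 2 use*
$$T\le(1+\varepsilon)\,\frac{m_s^{k/s}\log m_k}{c_{s,k}}$$
*tests and, w.h.p., recover $E^\circ$ in time $O(T^{1+\varepsilon})$.*

The proof uses the following description of typical hypergraphs, proved in Appendix B. In (i)–(iii), $H$ is fixed and the randomness is that of one round.

**Lemma 3.** *W.h.p., $|E_r|\le2m_r$ for all $r\in\mathcal R$, and the following hold.*

(i) *For every $r\in\mathcal R$ and every $r$-set $A$, with probability at least $e^{-x}-o(1)$, the test $X_A$ is defined and all of its hyperedges lie inside $A$.*

(ii) *For every $k$-set $A$, the probability that $X_A$ is defined and contains a member of $E_k\setminus\{A\}$ is at most $n^{-\delta/2}$.*

(iii) *For every $b\in[Q]^k$, the expected number of $d\in[D]^k$ for which $X_{b,d}$ is defined and contains a member of $E_k$ is at most $\log^2n$.*

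*Proof of Theorem 1.*

**Number of tests.** Steps 1 and 2 of Algorithm 1 use $O(Q^{k-1}\log^2n)=o(Q^k)$ tests. Step 3 uses
$$LQ^k=\big(1+\varepsilon/2+o(1)\big)\,m_s^{k/s}\log m_k/c_{s,k}.$$

**Error probability.** Fix $H$ as in Lemma 3, and let $r<k$. By (i), a minimal hyperedge of rank $r$ is spelled out with constant probability in each round of order $r$. Also by (i), an independent $r$-set $A$ has a negative $X_A$ with constant probability in each round. For large $C_1$, w.h.p. these events occur at least once for every such set. By induction on $r$, step 1 then accepts exactly the minimal lower hyperedges. Hence step 2 computes the flags correctly.

If $A$ is a minimal hyperedge of rank $k$, then by (i) the test $X_A$ is flagged with probability at least $e^{-x}-o(1)$ in each round. The probability of fewer than $K$ such rounds is at most
$$L^K\big(1-e^{-x}+o(1)\big)^{L-K}=m_k^{-1-\varepsilon/2+o(1)}.$$

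Now let $A$ be any other $k$-set. If it contains a lower hyperedge, $X_A$ is never flagged. Otherwise $A\notin E_k$, and (ii) bounds the probability of $K$ flagged rounds by $L^Kn^{-\delta K/2}=o(n^{-k})$. So w.h.p. the minimal hyperedges of rank $k$ are exactly the $k$-sets with at least $K$ flagged rounds.

Finally, two vertices share a cell in a given round with probability at most $2/D$. Since $n^2L^K(2/D)^K=o(1)$, w.h.p. no lookup is ambiguous. Step 3 then accepts exactly the $k$-sets with at least $K$ flagged rounds.

**Decoding time.** Step 1 takes time $Q^{k-1}\log^{O(1)}n$. By (2) and (6) in Appendix B, each test contains $O(1)$ hyperedges on average over $H$ and the design. So step 2 takes expected time $Q^k\log^{O(1)}n$.

In step 3, the rounds are independent given $H$. By (iii), the expected number of survivors at level $j$ is at most $Q^k\log^{2j}n$. Each survivor has $D^k$ extensions, and there are at most $L^K$ choices of rounds. By Markov's inequality, the total time is w.h.p. $Q^kD^k\log^{O(1)}n$. This is $O(T^{1+\varepsilon})$ for small $\delta$. ∎

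### 3.4 A Converse for Arbitrary Designs

**Theorem 2.** *Let $s<k$ be any rank in $\mathcal R$, and let $M_0=\min\{m_s,m_k\}$. For every $\varepsilon\in(0,1)$,*
$$T\le(1-\varepsilon)\,\frac{m_s^{k/s}\log M_0}{c_{s,k}}$$
*non-adaptive tests fail.*

If $s$ is dominant and $m_k=O(m_s)$, Theorems 1 and 2 give a sharp threshold. For $\mathcal R=\{2,3\}$, the condition $m_3=O(m_2)$ already makes rank 2 dominant.

*Proof.* Call a $k$-set *masked* if it contains no lower hyperedge, but every test containing it does. Expose the lower layers, and then all $k$-sets inside tests that have no lower hyperedge. This determines all outcomes. By Lemma 2, the success probability is at most the probability that no masked set belongs to $E_k$. We show that this probability is $o(1)$.

Put $p=m_s^{-1/s}$ and $N=\binom nk$, so that $Tp^k=O(\log n)$. A test with more than $np\log n$ vertices contains no member of $E_s$ with probability $\exp(-\Omega(\log^2n))$. W.h.p. all such tests contain a lower hyperedge, and we disregard them from now on.

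The layer $E_k$ can be generated as the set of values of a Poisson number of independent uniform $k$-sets, with mean $-N\log(1-q_k)\ge m_k$. So w.h.p. it contains the first $M=\lfloor M_0^{1-\varepsilon/8}\rfloor$ terms $A_1,\dots,A_M$ of an independent uniform sequence.

We now start a new exposure process. First expose the lower layers other than $E_s$, and assume that they satisfy (1). Then examine $A_1,\dots,A_M$ in turn. Each step will expose at most a fraction $p^s\log^{O(1)}n$ of the $s$-sets. Since $M\le m_s^{1-\varepsilon/8}$, the exposed fraction stays $o(1)$.

**Good sets.** Consider one step, conditional on the past. Call a $k$-set *fresh* if none of its $s$-subsets is exposed. All but $o(N)$ of the $k$-sets are fresh.

If a test $X$ contains fresh $k$-sets, write their number as $\binom{y_X}k$ with real $y_X\ge k$. By the Kruskal–Katona theorem, $X$ contains at least $\binom{y_X}s$ unexposed $s$-sets. Call $X$ *thin* if $y_X<np/\log n$, and *thick* otherwise. The thin tests together contain at most $T(p/\log n)^kN=o(N)$ fresh sets.

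For a thick test, put
$$x_X=q_s\left(\binom{y_X}s-\binom ks\right)=(1+o(1))\left(\frac{y_X}{np}\right)^s.$$
Define the *cost* of a fresh set as the sum of $h(x_X)$ over the thick tests containing it. The total cost of the fresh sets, divided by $N$, is
$$\sum_{X\text{ thick}}\frac{\binom{y_X}k}{N}h(x_X)=(1+o(1))\,p^k\sum_{X\text{ thick}}x_X^{k/s}h(x_X)\le(1-\varepsilon+o(1))\log M_0.$$

Call a fresh set *good* if it satisfies four conditions:

- its cost is at most $(1-\varepsilon/2)\log M_0$;
- it lies in no thin test;
- it lies in at most $\log^{k+2}n$ tests;
- it contains no hyperedge of the initially exposed layers.

By Markov's inequality, at most $(1-\varepsilon/2)N$ fresh sets violate the first condition, for large $n$. Each other condition excludes $o(N)$ sets. For the third, this is because an average $k$-set lies in at most $T(p\log n)^k=O(\log^{k+1}n)$ tests. Thus $A_i$ is good with probability at least $\varepsilon/4$.

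**Masking a good set.** If $A_i$ is not good, expose nothing. If it is good, expose all $s$-sets inside $A_i$ or inside a test containing $A_i$. The third condition gives the promised bound on the exposed fraction.

For a good $A_i$, with probability $1-o(1)$ no $s$-subset of $A_i$ is a hyperedge. Independently of this, each test $X\supseteq A_i$ has a hyperedge among its other previously unexposed $s$-sets with probability at least $1-e^{-x_X}$. These events are increasing. By Harris's inequality, they all occur with probability at least
$$\prod_{X\supseteq A_i}(1-e^{-x_X})\ge M_0^{-1+\varepsilon/2}.$$

Each step therefore finds a masked set with conditional probability at least $(\varepsilon/8)M_0^{-1+\varepsilon/2}$. All $M$ steps miss with probability $\exp(-\Omega(M_0^{3\varepsilon/8}))=o(1)$. ∎

## 4 Learning in Several Stages

For $r\in\mathcal R$, define
$$\iota_r=\left(\frac{n\log n}{m_r}\right)^{1/(r-1)},\qquad\alpha_r=\frac{r\theta_r-1}{r-1}<\theta_r,$$
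so that $\iota_r^{-1}=O(n^{\alpha_r})$. An unknown layer limits the density of informative tests to about $n^{-\theta_r}$, whereas a known layer limits it only to about $\iota_r$. Accordingly, for $1\le a<k$, put
$$\pi_a=\min\Big\{\min_{r\in\mathcal R,\,r>a}n^{-\theta_r},\ \min_{r\in\mathcal R,\,r\le a}\iota_r\Big\}.$$

### 4.1 Testing and Decoding Procedures

Let $\gamma=\theta_k/(k+2)$, $u=\lfloor c\pi_an\rfloor$ and $w=\lceil un^\gamma\rceil$, where $c>0$ is a small constant. Then $u\to\infty$ and $w/n\le n^{\gamma-\theta_k}$.

**Algorithm 3 (One stage).** The input consists of the minimal hyperedges of rank at most $a$ and a target $b$, with $a<b\le k$.

1. Generate $\lceil C_2\pi_a^{-b}\log n\rceil$ independent tests, with $C_2$ a large constant, as follows.
   - Scan a uniformly random $w$-set $W$ in random order.
   - Keep each vertex unless it completes a known hyperedge with vertices already kept.
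   - Let $X$ consist of the first $u$ kept vertices. If there are fewer, let $X=\varnothing$.
2. Among the nonempty sets of size at most $b$ that lie in no negative test, return the minimal ones.

**Lemma 4.** *W.h.p., Algorithm 3 returns exactly the minimal hyperedges of rank at most $b$.*

*Proof.* We first average over both $H$ and one test. When a vertex is scanned, the sets that could block it have not yet been examined. For $r\le a$ we have $q_ru^{r-1}=O(c\log n)$. So, until $u$ vertices are kept, each scanned vertex is kept with conditional probability at least
$$\prod_{r\in\mathcal R,\,r\le a}(1-q_r)^{u^{r-1}}\ge n^{-\gamma/2},$$
provided $c$ is small. Hence $|X|=u$ w.h.p.

The set $X$ is chosen independently of the layers $r>a$, and $q_ru^r=O(c)$ for these layers. So, for small $c$, with probability at least $1/2$ the test has size $u$ and is negative.

Fix an $r$-set $A$ with $1\le r\le b$. Let $\mathcal B_A$ be the event that $X$ is negative and contains $A$. The joint distribution of $H$ and $X$ is invariant under permutations of $V$. Therefore
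$$\mathbb P(\mathcal B_A)\ge\tfrac12\tbinom ur\big/\tbinom nr.$$
The event $\mathcal B_A$ implies that $A\subseteq W$ and that $A$ is independent. Thus
$$\mu:=\mathbb P(\mathcal B_A\mid A\subseteq W,\ A\text{ independent})\ge\tfrac12\tbinom ur\big/\tbinom wr=\Omega(n^{-k\gamma}).$$

Apply Lemma 1 to the indicator of $\mathcal B_A$, taking $\omega$ to be the ordered sample conditioned on $A\subseteq W$. We may take $\kappa=n^{\gamma-\theta_k}$, so $\mu/\kappa=\Omega(n^\gamma)$. By a union bound, w.h.p. every independent $A$ of size $r\le b$ satisfies
$$\mathbb P(\mathcal B_A\mid H)\ge\tfrac14\tbinom ur\big/\tbinom nr=\Omega(\pi_a^b).$$

For large $C_2$, w.h.p. every such set lies in a negative test. A set containing a hyperedge never does, which proves the lemma. ∎

### 4.2 Algorithmic Guarantees and Converses

**Theorem 3.**

(a) *The non-adaptive complexity is $\Theta\big(\max_{r\in\mathcal R}m_r^{k/r}\cdot\log n\big)$.*

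(b) *The adaptive complexity is*
$$\Theta\left(\Big(m+\sum_{r\in\mathcal R,\,r<k}\Big(\frac{m_r}{n\log n}\Big)^{k/(r-1)}\Big)\log n\right),$$
*and it is attained with $|\mathcal R|$ stages.*

*Proof.*

**Upper bounds.** For (a), use Algorithm 3 with $a=1$ and $b=k$. For (b), use one stage for each $r\in\mathcal R$ in increasing order, with $a=r-1$ and $b=r$. For $t\ge r$ we have $n^{r\theta_t}=O(m_t)$. For $t<r$ we have $\iota_t^{-r}\le1+\iota_t^{-k}$. Lemma 4 gives the stated bound.

**Counting bound.** Fix $r\in\mathcal R$ and condition on the layers of smaller rank. By (1), the minimal hyperedges of rank $r$ form a $q_r$-random subset of a family containing at least half of all $r$-sets. W.h.p. there are at least $m_r/4$ of them. A scheme with $T$ tests has at most $2^T$ possible outputs, so it succeeds with probability at most $o(1)+2^Tq_r^{m_r/4}$. Hence $cm\log n$ tests fail for small $c$. Together with Theorem 2, this proves (a).

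**Covering bound.** It remains to show that $T=c\,\iota_r^{-k}\log n$ adaptive tests fail, for each lower rank $r$ with $\alpha_r>0$. Fix $0<\eta<\min\{1,\eta_0,k\theta_k\}$. Call a set *$r$-free* if it contains no member of $E_r$. We claim that, for small $c$, w.h.p.
$$\text{any family of at most $T$ $r$-free sets leaves at least }n^{-\eta}\tbinom nk\text{ of the $k$-sets uncovered.}\tag{4}$$

Assume (4). Expose the lower layers and run the scheme. Whenever a test contains no lower hyperedge, expose all of its $k$-subsets. By (1) and (4), the quantity in Lemma 2 satisfies $U\ge\frac12n^{-\eta}\binom nk$ w.h.p. The success probability is then at most $o(1)+\exp(-m_kn^{-\eta}/2)=o(1)$.

To prove (4), let $z=\lceil C\iota_rn\rceil$ with $C$ large. The expected number of $r$-free $z$-sets is at most $n^z\exp(-q_r\binom zr)=o(1)$. So w.h.p. all $r$-free sets have fewer than $z$ vertices. Also $|E_r|\ge m_r/2$ w.h.p.

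Suppose that these two events hold and that some family violates (4). For a uniform $(k-r)$-set $B$, the expected number of members containing $B$ is at most $T(z/n)^{k-r}$. The expected fraction of $r$-sets $A\subseteq V\setminus B$ with $A\cup B$ uncovered is less than $n^{-\eta}$. By Markov's inequality, some $B$ keeps both quantities within three times these bounds.

The members containing this $B$ form a list of at most $T'=3T(z/n)^{k-r}$ sets. The $r$-sets that they leave uncovered form a family $\mathcal U$ of density at most $3n^{-\eta}+O(1/n)\le4n^{-\eta}$. Since the members are $r$-free, $E_r\subseteq\mathcal U$.

For a fixed list whose uncovered family has this density bound, (5) in Appendix A gives
$$\mathbb P\big(|E_r\cap\mathcal U|\ge m_r/2\big)\le(8e\,n^{-\eta})^{m_r/2}.$$
There are at most $(n+1)^{T'z}$ lists, and
$$T'z=O\big(c\,n\,\iota_r^{1-r}\log n\big)=O(c\,m_r).$$
For small $c$, the union bound over all lists is $o(1)$. This proves (4). ∎

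For an intermediate number of stages, define
$$\tau_\infty=\max\Big\{\max_{r\in\mathcal R}r\theta_r,\ \max_{r\in\mathcal R,\,r<k}k\alpha_r\Big\},$$
$$\tau_\ell=\max\Big\{\tau_\infty,\ \max_{s_1<\dots<s_{\ell+1}=k}\ \min_{1\le i\le\ell}s_{i+1}\theta_{s_i}\Big\}.$$
The inner maximum ranges over chains in $\mathcal R$, and is omitted if there are none.

**Theorem 4.** *Fix $\ell\ge1$. With $\ell$ stages, $O(n^{\tau_\ell}\log n)$ tests suffice, and $n^{\tau_\ell}/\log^kn$ tests fail.*

*Proof.* Write $\tau=\tau_\ell$.

**Upper bound.** Set $a_0=1$. While $a_{i-1}<k$, let $s_i$ maximize $\theta_r$ over the ranks $r>a_{i-1}$, and put
$$a_i=\min\{k,\lfloor\tau/\theta_{s_i}\rfloor\}.$$
Since $\tau\ge s_i\theta_{s_i}$, we have $a_i\ge s_i$.

Stage $i$ runs Algorithm 3 with $(a,b)=(a_{i-1},a_i)$. It uses $O(n^\tau\log n)$ tests, because $a_i\theta_{s_i}\le\tau$ and $a_i\alpha_r\le\tau$ for every lower rank $r$.

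Suppose that $k$ has not been reached after $\ell$ stages, and redefine $s_{\ell+1}=k$. For every $i\le\ell$ we then have $s_{i+1}>a_i=\lfloor\tau/\theta_{s_i}\rfloor\ge s_i$. So $s_1<\dots<s_{\ell+1}$ is a chain with $s_{i+1}\theta_{s_i}>\tau$ for all $i$. This contradicts the definition of $\tau$.

**Lower bound.** If $\tau=\tau_\infty$, the claim follows from Theorem 3(b), whose bound is $\Omega(n^\tau\log^{1-k}n)$. Otherwise, take a chain with $s_{i+1}\theta_{s_i}\ge\tau$ for all $i$, and let $T\le n^\tau/\log^kn$. Note that $\tau<k$.

Expose the layers outside the chain at the start. Call a test of stage $i$ *live* if it contains no hyperedge of ranks $s_1,\dots,s_i$. Once the tests of stage $i$ are chosen, expose the rest of layer $s_i$, and then all sets inside the live tests of that stage. This determines the outcomes of stage $i$, and hence the tests of stage $i+1$.

Let $\mathcal D_i$ be the family of $s_{i+1}$-sets exposed by the end of stage $i$. These are the $s_{i+1}$-sets contained in a live test of stages $1,\dots,i$. We prove by induction that $\mathcal D_i$ has density $o(1)$ w.h.p., starting from $\mathcal D_0=\varnothing$.

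Write $s=s_i$ and $t=s_{i+1}$. Suppose a test of stage $i$ contains $y$ sets of size $s$ outside $\mathcal D_{i-1}$. These are unexposed when the test is chosen, so it is live with conditional probability at most $(1-q_s)^y$. Hence w.h.p. every live test of stage $i$ has $y\le(k+1)q_s^{-1}\log n$.

The $t$-sets that have an $s$-subset in $\mathcal D_{i-1}$ have density $o(1)$, by induction. They include all $t$-sets inside earlier live tests. Every other member of $\mathcal D_i$ lies in a live test of stage $i$ and has all of its $s$-subsets outside $\mathcal D_{i-1}$. By the Kruskal–Katona theorem, the density of these members is
$$O\Big(Tn^{-t}\big(q_s^{-1}\log n\big)^{t/s}\Big)=O\big(Tn^{-t\theta_s}\log^{k/2}n\big)=o(1).$$

After stage $\ell$, all lower layers are exposed, while w.h.p. only an $o(1)$ fraction of the $k$-sets is. By (1) and Lemma 2, the scheme succeeds with probability $o(1)$. ∎

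## 5 Discussion

### 5.1 The Value of Adaptivity

For pairs and triples, one stage attains $O(m\log n)$ tests exactly when $\theta_2\le\theta_3$. Two stages are always optimal up to a constant factor. If $\theta_2>3/4$ and $\theta_3<2\theta_2-1$, then even adaptive schemes need polynomially more than $m\log n$ tests.

With more ranks, more stages can be needed. Suppose each rank $2,\dots,k$ has $\Theta(m)$ hyperedges, with $m\le n$. By Theorem 4, reaching $m^{1+o(1)}$ tests requires $k-1$ stages, and that many suffice. For $k=5$, the complexities with one, two, three and four stages are, up to logarithmic factors,
$$m^{5/2},\qquad m^{3/2},\qquad m^{5/4},\qquad m.$$

### 5.2 Remaining Gaps

When $s<k$ is dominant and $m_k$ is polynomially larger than $m_s$, the constants in Theorems 1 and 2 differ by the factor $k\theta_k/(s\theta_s)<k/s$. The loss arises because the converse runs out of unexposed $s$-sets after about $m_s$ steps.

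We have not determined the leading constant in Theorem 3(b) or the logarithmic factors in Theorem 4. Algorithm 3 runs in polynomial time, but we do not claim a fast decoder for it.

## 6 Conclusion

Mixing hyperedge sizes changes the test complexity of ER hypergraphs by polynomial factors and makes adaptivity valuable. We determined the optimal exponent for every number of stages, and the optimal order for non-adaptive and adaptive schemes. When a dominant lower layer is at least as large as the top layer, we also found the exact non-adaptive threshold and attained it with a fast splitting decoder. Extending that threshold to denser top layers, and to noisy outcomes, remains open.

## Appendix A. Some Inequalities

**Chernoff bound.** If $S$ is a sum of independent $[0,1]$-valued variables with $\mathbb ES\le\mu\le t$, then
$$\mathbb P(S\ge t)\le(e\mu/t)^t.\tag{5}$$

**Harris's inequality.** For increasing events determined by independent bits, the probability of their intersection is at least the product of their probabilities.

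**Kruskal–Katona theorem, in the form of [Lov79].** Let $s<t$, and let $y\ge t$ be real. The members of a family of $\binom yt$ sets of size $t$ have at least $\binom ys$ distinct $s$-subsets. Consequently, given $u$ sets of size $s$, only $O(u^{t/s})$ sets of size $t$ have all their $s$-subsets among them.

**Finner's inequality [Fin92].** Let $g_j\ge0$ be finitely many functions of independent variables, and let $\lambda_j\ge0$. Suppose that, for each variable, the weights $\lambda_j$ of the functions depending on it sum to at most 1. Then
$$\mathbb E\prod_jg_j^{\lambda_j}\le\prod_j(\mathbb Eg_j)^{\lambda_j}.$$

*Proof of Lemma 1.* The variables are the indicators of the potential hyperedges not contained in $A$. Each such set has a vertex outside $A$, so it lies in $W$ with probability at most $\kappa$. For real $t$, apply Finner's inequality to $g_\omega=e^{t\varphi(\omega,H)}$ with $\lambda_\omega=\mathbb P(\omega)/\kappa$. Since $e^{t\varphi}\le1+(e^t-1)\varphi$, we get
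$$\mathbb E\,e^{tZ/\kappa}\le\exp\big((e^t-1)\mu/\kappa\big).$$
Markov's inequality with $t=\log(1-\xi)$ gives the lower tail, and with $t=\log2$ it gives the upper tail. ∎

## Appendix B. Proof of Lemma 3 (Typical Hypergraphs)

The bounds $|E_r|\le2m_r$ hold w.h.p. by Chebyshev's inequality.

By (3), every cell has size $(1+o(1))n/(QD)$, which tends to infinity. Given the cells of at most $2k$ other vertices, a vertex lies in any specified cell with probability at most $2/D$. In particular, $X_A$ is defined with probability $1-o(1)$.

Let $X$ be the test of a fixed polynomial, or a test $X_A$ or $X_{b,d}$ conditioned on being defined. It consists of $j\le k$ prescribed cells and a $\mathrm{Bin}(QD-j,1/Q)$ number of others. Hence $|X|=(1+o(1))n/Q$ with probability $1-o(1)$, and
$$q_t\,\mathbb E\binom{|X|}t=O(m_t/Q^t)\qquad(t\in\mathcal R).\tag{6}$$

**Properties (i) and (ii).** Apply Lemma 1 with $\omega$ equal to the round and $W=X_A$, taking $W=\varnothing$ when $X_A$ is undefined. For $v\notin A$,
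$$\mathbb P(v\in W)\le2k/D+1/Q\le3k/D=:\kappa.$$
Neither event depends on the hyperedges inside $A$.

Given $X_A$, the event in (i) has probability
$$\prod_{t\in\mathcal R}(1-q_t)^{\binom{|X_A|}t-\binom{|A|}t}$$
over $H$. By (2), its mean is $e^{-x}+o(1)$, uniformly in $A$. We use the lower tail with $\xi=n^{-\delta/4}$.

By (3) and (6), the event in (ii) has mean $O(D^{-k})$. We use the upper tail with $\mu'=n^{-\delta/2}/2$.

Both failure probabilities are $\exp(-\Omega(n^{\delta/2}))$, so a union bound over $A$ proves (i) and (ii).

**Property (iii).** For a $k$-set $F$, put
$$\rho_b(F)=\sum_{d\in[D]^k}\mathbb P\big(X_{b,d}\text{ is defined and contains }F\big).$$
The expectation in (iii) is at most $\sum_{F\in E_k}\rho_b(F)$.

Fix $d$ and the points of its prescribed cells, and reveal the cells of the vertices of $F$ one at a time. A vertex falls in a prescribed or previously revealed cell with probability at most $4k/D$. Otherwise its cell joins the test with probability $1/Q\le1/D$. Hence
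$$\rho_b(F)\le D^k(5k/D)^k=(5k)^k.$$

So $\sum_{F\in E_k}\rho_b(F)$ is a sum of independent bounded variables. By (3) and (6), its mean is $O(D^km_k/Q^k)=O(1)$. By (5), it exceeds $\log^2n$ with probability $\exp(-\Omega(\log^2n))$. A union bound over $b\in[Q]^k$ completes the proof. ∎
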